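# The bias of POT-flavored Pickands estimators has one, two, three or infinitely many terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how the leading bias of Zou's POT-flavored estimator can depend on its weight parameter. The data form a bivariate stationary series whose strong mixing coefficients are $O(k^{-\gamma})$, $\gamma>1$, and whose block maxima copula has second-order index $\rho<0$. If $|\rho|<\gamma$, the second-order limit of the log-copula is a sum of at most three homogeneous functions, and we determine exactly which combinations occur along a ray. If $|\rho|\ge\gamma$, every non-null smooth function with compact support in the open quadrant occurs. As a consequence, cancelling the leading bias for all such series by a linear combination at one block size takes two, three or four values of the weight parameter. It is impossible in general when $|\rho|\in\{1,2\}$ or $|\rho|\ge\gamma$.

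## 1 Introduction

The Block Maxima (BM) method reduces bias by lengthening the blocks, and the Peak-Over-Threshold (POT) method reduces it by raising the threshold; see [5] for a comparison. For independent data the two operations are linked by a homogeneity property of the bias. This paper asks what is left of that property for time series.

Let $X_i=(X_{i,1},X_{i,2})$, $i\in\mathbb Z$, be strictly stationary with continuous margins. Let $F_{m,j}$ be the distribution function of $\max_{1\le i\le m}X_{i,j}$, and let $C_m$ be the copula of the two maxima. Suppose that $C_m$ converges to an extreme-value copula $C_\infty$. For $x\in[0,\infty)^2$, write $|x|=x_1+x_2$ and
$$
L_m(x)=-\log C_m(e^{-x_1},e^{-x_2}),\qquad L(x)=-\log C_\infty(e^{-x_1},e^{-x_2})=|x|\,A_\infty(x_2/|x|).
$$
The convex function $A_\infty$ is the Pickands dependence function. The usual second-order condition gives
$$
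L_m=L+a(m)T+o(a(m)),\tag{1.1}
$$
where $a$ is regularly varying with index $\rho=-p<0$.

For independent data, $T$ is homogeneous of degree $1+p$ [4, Lemma 2.2]. The POT counterpart of this fact underlies the bias corrections of [7]. For time series, [3] studies the convergence of $C_m$ for moving maxima, and [12] corrects the bias by using several block sizes. The effect of block boundaries on POT cluster statistics is expanded in [6].

Zou [11] keeps a single block size and adds a parameter $c$ to the madogram of [9]. A small $c$ shifts weight to large observations. The bias formula in [11, Proposition 3.1(i)] rests on homogeneity of degree $1+p$, which is derived there from [12, Lemma 3.4] for series with mixing coefficients $\alpha(k)=O(k^{-\gamma})$, $\gamma>1$.

We show that these assumptions allow four different regimes. Put
$$
p_1=\frac{\gamma}{\gamma+1},\qquad p_2=\frac{2\gamma}{\gamma+1},\qquad\text{so that}\qquad \tfrac12<p_1<1<p_2<\min(2,\gamma).
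$$
Fix $t\in(0,1)$ and let $z_t=(1-t,t)$. The possible non-null profiles $s\mapsto T(sz_t)$ are as follows.

| Range of $p$ | Profiles that occur |
|---|---|
| $0<p<p_1$ | exactly $b_0s^{p+1}$ |
| $p_1\le p<p_2$ | exactly $b_0s^{p+1}+b_1s^{p}$ |
| $p_2\le p<\gamma$ | exactly $b_0s^{p+1}+b_1s^{p}+b_2s^{p-1}$ with $b_2\le0$ |
| $p\ge\gamma$ | all smooth functions with compact support in $(0,\infty)$, at least |

The first row is what the classical big-block–small-block argument gives, and we claim no novelty for it. Our main results are that there is never a fourth term when $p<\gamma$, with no smoothness assumption on $A_\infty$, and that this structure disappears exactly at $p=\gamma$. The table determines how much bias can be removed by varying $c$. It also shows that the formula of [11] needs an additional hypothesis when $p\ge p_1$.

The proofs draw on three earlier ideas. An inclusion–exclusion recursion, used by Haiman [8] for 1-dependent sequences, is adapted to strong mixing. It gives an exponential approximation with a prefactor, whose error is nearly $m^{-\gamma}$; see [1] for an approximation without the prefactor. A blow-up argument for $A_\infty$ is inspired by the translation property of tangent measures [10]. Our first family of examples uses the Poisson representation of max-infinitely divisible laws [2].

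Section 2 recalls the estimator. Section 3 states the classification, and Section 4 applies it to the choice of weights. Section 5 constructs the examples. The proofs are collected in the Appendix.

## 2 POT-flavored Estimator

Split $X_1,\dots,X_n$ into $\lfloor n/m\rfloor$ disjoint blocks. Transform their coordinatewise maxima by $F_{m,1}$ and $F_{m,2}$, and let $\hat C_m^\circ$ be the empirical distribution function of the resulting pairs. For $c>0$, the estimator analyzed in [11] is
$$
\hat A_c(t)=\frac1c\Big(\frac1{\hat I_c(t)}-1\Big),\qquad \hat I_c(t)=\int_0^1\hat C_m^\circ\big(y^{c(1-t)},y^{ct}\big)\,dy .
$$
The substitution $y=e^{-s/c}$ gives
$$
\mathbb E\hat I_c(t)=\frac1c\int_0^\infty e^{-s/c}\,e^{-L_m(sz_t)}\,ds.\tag{2.1}
$$
Thus the mean of $\hat I_c(t)$ depends on $L_m$ only along the ray through $z_t$.

## 3 Asymptotic Properties

**Assumption 3.1.** There are an extreme-value copula $C_\infty$, a positive function $a$ that is regularly varying with index $-p<0$, and a non-null function $S$ such that $(C_m-C_\infty)/a(m)\to S$ uniformly on $[0,1]^2$.

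**Assumption 3.2.** The strong mixing coefficients of $(X_i)$ satisfy $\alpha(k)=O(k^{-\gamma})$, where $\gamma>1$.

These are the conditions that [11] places on the law of the series, with $\gamma=1+\varrho$ in its notation. The function $S$ is continuous, and (1.1) holds locally uniformly with
$$
T(x)=-e^{L(x)}S(e^{-x_1},e^{-x_2}).
$$
Define the *bias curve*
$$
B_t(c)=w^2\int_0^\infty e^{-ws}\,T(sz_t)\,ds,\qquad w=w(c)=A_\infty(t)+\frac1c.\tag{3.1}
$$
By (2.1), $\mathbb E\hat I_c(t)=(cw)^{-1}-a(m)B_t(c)/(cw^2)+o(a(m))$. Moreover, $\hat I_c(t)$ is an average of bounded variables with summable mixing coefficients, so its variance is $O(m/n)$. Hence, for fixed $c$, $m\to\infty$ and $m=o(n)$, a Taylor expansion gives
$$
\hat A_c(t)-A_\infty(t)=a(m)B_t(c)+Z_n+o_P\big(a(m)+\sqrt{m/n}\big),\tag{3.2}
$$
where $Z_n=-cw^2\{\hat I_c(t)-\mathbb E\hat I_c(t)\}$ is centered and has variance $O(m/n)$.

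**Proposition 3.1.** *Let Assumptions 3.1 and 3.2 hold with $p<\gamma$. Then there are continuous functions $b_0,b_1,b_2$ on $(0,1)$ such that, for all $s>0$ and $t\in(0,1)$,*
$$
T(sz_t)=b_0(t)s^{p+1}+b_1(t)s^{p}+b_2(t)s^{p-1}.\tag{3.3}
$$
*The coefficients satisfy*
$$
b_2\le0,\qquad b_2=0\ \text{ if }p<p_2,\qquad b_1=0\ \text{ if }p<p_1.\tag{3.4}
$$
*Consequently,*
$$
B_t(c)=w^{-p}\big\{\Gamma(p+2)b_0(t)+\Gamma(p+1)b_1(t)\,w+\Gamma(p)b_2(t)\,w^2\big\}.\tag{3.5}
$$

The next result shows that there are no further restrictions along a ray, and that the condition $p<\gamma$ cannot be relaxed.

**Proposition 3.2.** *Let $\gamma>1$, $p>0$ and $t\in(0,1)$. There is a Pickands function $A^*$, depending only on $(\gamma,p,t)$, such that each of the following is realized by a stationary series that satisfies Assumptions 3.1 and 3.2 with $a(m)=m^{-p}$ and $A_\infty=A^*$:*

*(i) if $p<\gamma$, any nonzero triple $(b_0(t),b_1(t),b_2(t))$ that satisfies (3.4);*

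*(ii) if $p\ge\gamma$, any non-null $S\in C_c^\infty((0,1)^2)$.*

**Remark 3.1.** The formula in [11] is the first term of (3.5), whose absolute value decreases to zero as $c\downarrow0$. For $p<\gamma$, the two propositions show that $B_t(c)\to0$ as $c\downarrow 0$ for every admissible series if and only if
$$
p<p_1,\qquad\text{or}\qquad 1<p<p_2,\qquad\text{or}\qquad p>2 .
$$
If $p_1\le p<1$ or $p_2\le p<\min(2,\gamma)$, there are series for which $|B_t(c)|\to\infty$ instead.

**Remark 3.2.** In the examples of Section 5, the term $b_1$ comes from clusters that cross the ends of a block. Such clusters also shift the marginal laws of the maxima. The term $b_2$ is the effect of the curvature of $A_\infty$ on that shift, which explains its sign. Whenever $b_2(t)\ne0$, the bias curve is negative for small $c$, so the estimator overstates the dependence.

**Remark 3.3.** If $\alpha(k)$ decays faster than every power, then (3.3) holds for every $p$, with $b_1=0$ for $p<1$ and $b_2=0$ for $p<2$. Our classification is ray by ray. We do not characterize which functions $t\mapsto b_k(t)$ occur.

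## 4 Choice of Weights

Fix $\gamma>1$, $p>0$ and $t\in(0,1)$. A *scheme* is an estimator $\sum_{i=1}^N\omega_i\hat A_{c_i}(t)$ with distinct $c_i>0$ and real weights $\omega_i$ that sum to one. Call it *bias-free at $A$* if $\sum_i\omega_iB_t(c_i)=0$ for every series that satisfies Assumptions 3.1 and 3.2 with these $\gamma,p$ and with $A_\infty=A$. The weights may depend on $A,\gamma,p$ and $t$, so the negative statements below apply even to an oracle.

For $p<\gamma$, let $d=1,2,3$ according as $p<p_1$, $p_1\le p<p_2$ or $p\ge p_2$.

**Proposition 4.1.** *Let $A^*$ be the function constructed for Proposition 3.2.*

*(i) Suppose that $p<\gamma$ and $p\notin\{1,2\}$. For every $A$, any $d+1$ distinct values of $c$ support a scheme that is bias-free at $A$. No scheme with at most $d$ values is bias-free at $A^*$.*

*(ii) If $p\in\{1,2\}$ or $p\ge\gamma$, no scheme is bias-free at $A^*$. If $p\ge\gamma$, the vector $(B_t(c_1),\dots,B_t(c_N))$ can take any value in $\mathbb R^N$.*

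*(iii) Suppose that $p\ge\gamma$. Let $\Phi$ be a real functional of copulas that maps every extreme-value copula to its Pickands function at $t$. Assume that $\Phi$ is Hadamard differentiable, for the uniform norm, at the copula of $A^*$. Then some series in Proposition 3.2(ii) has*
$$
\lim_{m\to\infty}\{\Phi(C_m)-A^*(t)\}/a(m)\ne0 .
$$

**Remark 4.1.** By (3.2), the weights in (i) may be replaced by consistent estimates that sum to one. Parts (ii) and (iii) concern a single block size. They do not affect the corrections in [12], which compare different block sizes. In these regimes, varying the weight parameter is therefore no substitute for varying the block size.

## 5 Data Generating Processes

Each example is built from random points that carry a time $i$, a coordinate $j$ and a height $u>0$. We let $Y_{i,j}$ be the smallest height at $(i,j)$ and set $X_{i,j}=1/Y_{i,j}$.

### 5.1 Limit Copula

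Take a smooth $\chi:(0,1)\to[0,1]$ with compact support and $\chi(t)=1$. For $u\in(0,\infty)^2$, abbreviate $\chi(u_2/|u|)$ to $\chi_u$. Fix an integer $\nu\ge\gamma+1$, and put
$$
r(u)=\frac{\theta\,\chi_u^{\nu}}{|u|},\qquad R(y)=\int_0^{y_1}\!\!\int_0^{y_2}r(u)\,du_2\,du_1,\qquad L(y)=|y|-R(y).
$$
The two marginal densities of $r$ are constant. We take $\theta>0$ so small that both are at most $1/2$. One more upper bound on $\theta$, depending only on $p,\chi,\nu$, is imposed in the Appendix. Let $A^*$ be the Pickands function of $L$.

The function $L$ is smooth off the origin and linear near each axis. Its derivatives of order $k$ are $O(|x|^{1-k})$. Homogeneity and $\partial_1\partial_2L=-r$ give, for $g\in\mathbb R^2$,
$$
g^\top\nabla^2L(x)\,g=r(x)\,x_1x_2\,(g_1/x_1-g_2/x_2)^2.\tag{5.1}
$$

### 5.2 Repeated and Delayed Extremes

Let $p<\gamma$, and let the numbers $b_0,b_1,b_2$ satisfy (3.4). Take a smooth $\chi_0$ with compact support in $\{\chi>0\}$ and $\chi_0(t)=1$. Define
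$$
T_k(x)=b_k|x|^{p+1-k}\chi_0(x_2/|x|)\quad(k=0,1),\qquad T_2(x)=-\tfrac12r(x)x_1x_2\big(\beta_1x_1^{p/2-1}-\beta_2x_2^{p/2-1}\big)^2 .
$$
If $b_2=0$, take $\beta_1=\beta_2=0$. Otherwise take $\beta_1,\beta_2>0$ with $\beta_1/\beta_2\in\{1,2\}$ and $T_2(z_t)=b_2$. This is possible because at least one of the two ratios makes $T_2(z_t)$ nonzero.

Put $g(y)=(g_1(y_1),g_2(y_2))$, where
$$
g_j(u)=\beta_ju^{p/2}+\beta u^p,\qquad\text{and let}\qquad H=\nabla R\cdot g-T_1 .
$$
Here $\beta=0$ if $p<p_1$, and $\beta$ is a large constant otherwise. For a small $u_0\le1/2$ and $W=(0,u_0]^2$, let
$$
h=\mathbf 1_W\,\partial_1\partial_2H,\qquad r_0=r-\mathbf 1_W\,\partial_1\partial_2T_0 .
$$
Let $h^\pm$ be the positive and negative parts of $h$. On $(0,u_0]$, let $e_j$ be $g_j'$ minus the $j$th marginal density of $h^+$, and let $e_j=0$ elsewhere. For a large constant $K$, define the delays
$$
D(u)=\big\lceil K|u|^{-1/(\gamma+1)}/\chi_u\big\rceil\ \text{ for pairs with }\chi_u>0,\qquad D(u)=\big\lceil Ku^{-1/(\gamma+1)}\big\rceil\ \text{ for scalars}.
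$$
Independently for each $i\in\mathbb Z$, generate clusters from independent Poisson processes with the following densities. All pair densities are zero where $\chi_u=0$.

| Cluster | Points | Density |
|---|---|---|
| repeated pair | $u_j$ in coordinate $j$, for $j=1,2$, at times $i$ and $i+D$ | $h^+/D$ |
| delayed pair | $u_1$ at $(i,1)$ and $u_2$ at $(i+D,2)$ | $h^-/D$ |
| ordinary pair | $u_1$ at $(i,1)$ and $u_2$ at $(i,2)$ | $r_0-(h^++h^-)/D$ |
| repeated single | $u$ at $(i,j)$ and $(i+D,j)$ | $e_j/D$ |
| ordinary single | $u$ at $(i,j)$ | $1-e_j/D-(j\text{th marginal of }r_0)$ |

The Appendix shows that the constants can be chosen to make all these densities nonnegative.

### 5.3 Modulated Extremes

Let $p\ge\gamma$ and $T\in C_c^\infty((0,\infty)^2)$. Put $f_0=f_1=0$ and $f_k(y)=k^{-p}T(2ky)$ for $k\ge2$. For $k\geq 1$, let
$$
\psi_k=-\partial_1\partial_2(f_{k+1}-2f_k+f_{k-1}).
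$$
Let $\Pi_1$ be a unit-rate Poisson process on $\mathbb Z\times(0,\infty)$, and set
$$
\xi(i,v)=\sum_{k\ge1}\ \sum_{u:\,(i-k,u)\in\Pi_1}\psi_k(u,v).
$$
Let $\bar\xi$ be the projection of $\xi$ onto $[-1,1]$. Given $\Pi_1$, let $\Pi_2$ be a Poisson process on $\mathbb Z\times(0,\infty)$ with intensity $1+\bar\xi$. Let $Y'_{i,j}$ be the smallest height of $\Pi_j$ at time $i$.

Finally, take an independent i.i.d. sequence $(Y_i^0)$ with $\mathbb P(Y_i^0\ge y)=\exp\{R(y)-|y|/2\}$. It is generated by ordinary pairs with density $r$, together with ordinary singles that bring both marginal densities up to $1/2$. Set $Y_{i,j}=\min(2Y'_{i,j},Y^0_{i,j})$.

## Appendix

For a Borel set $E\subset\mathbb R^2$, let $q(m)=\mathbb P(X_1,\dots,X_m\in E)$ and $\lambda(m)=-\log q(m)$. The following lemma shows that $\lambda$ is much closer to an affine function than the classical bound on its intercept suggests.

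**Lemma A.1.** *Let Assumption 3.2 hold, and put $g=2\lambda(M)-\lambda(2M)$. The following bounds hold as $M\to\infty$, uniformly over all $E$ with $q(M)\ge1/3$.*

*(i) $g=O(M^{-p_1})$.*

*(ii) For each $\gamma'\in(0,\gamma)$ there is an integer $\kappa$ such that, along $M=N^{\kappa+1}$, $N\in\mathbb N$, and for every fixed $\Lambda\ge2$,*
$$
\lambda(sM)=s\lambda(M)+(1-s)g+O(M^{-\gamma'})
$$
*uniformly over $s\in[1/\Lambda,\Lambda]$ with $sN\in\mathbb N$.*

*Proof.* (i) The differences $q(k)-q(k+1)=\mathbb P(X_0\notin E,\ X_1,\dots,X_k\in E)$ are nonincreasing and sum to at most one. Hence the $k$th is at most $1/k$.

Let $q^*$ be the probability that $X_i\in E$ throughout two blocks of length $M$ separated by $\ell$ time points. Then
$$
|q^*-q(M)^2|\le\alpha(\ell),\qquad 0\le q^*-q(2M+\ell)\le q(M)-q(M+\ell)\le \ell/M,
$$
and $0\le q(2M)-q(2M+\ell)\le\ell/M$. Take $\ell=\lceil M^{1/(\gamma+1)}\rceil$ and pass to logarithms.

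(ii) Choose positive integers $\kappa$ and $J$ such that $\kappa\gamma-2$ and $J/2-2$ are both at least $(\kappa+1)\gamma'$. Cut time into blocks of length $\ell=N^\kappa$. Call a block *good* if all its observations lie in $E$, and *bad* otherwise. Write $q_k=q(k\ell)$. Let $\pi_k$ be the probability that $k$ given consecutive blocks are all bad, with $\pi_0=1$.

Looking only at alternate blocks gives
$$
1/3\le q_N\le(1-\pi_1)^{N/2}+N\alpha(\ell),\qquad \pi_J\le\pi_1^{J/2}+J\alpha(\ell).
$$
Since $N\alpha(\ell)\to0$, we get $\pi_1=O(1/N)$ and $\pi_J=O(\eta)$, where $\eta=N^{-J/2}+N^{-\kappa\gamma}$. Also, $q_{k+k'+1}\ge q_kq_{k'}-\alpha(\ell)-\pi_1$. Hence $q_k$ is bounded away from zero for $k\le\Lambda N$.

Fix $k$ with $J\le k\le\Lambda N$. Let $P_i$ be the probability that, among blocks $1,\dots,k$, the first $k-i$ are good and the last $i$ are bad. Then $P_0=q_k$ and $P_J\le\pi_J$. In the sum $P_i+P_{i+1}$, block $k-i$ is unrestricted, so
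$$
|P_i+P_{i+1}-q_{k-i-1}\pi_i|\le\alpha(\ell),\qquad 0\le i<J .
$$
Take the alternating sum over $i$ and divide by $q_{k-1}$. The ratios $\vartheta_k=q_k/q_{k-1}$ then satisfy
$$
\vartheta_k=1+\sum_{i=1}^{J-1}\frac{(-1)^i\pi_i}{\vartheta_{k-1}\cdots\vartheta_{k-i}}+O(\eta).
$$
These ratios are at most one and bounded away from zero, and $\pi_i\le\pi_1$ for $i\geq1$. Subtracting the same equation at $k-1$ shows that $\Delta_k=|\vartheta_k-\vartheta_{k-1}|$ satisfies
$$
\Delta_k\le \frac CN\max_{1\le i<J}\Delta_{k-i}+C\eta,\qquad J<k\le\Lambda N .
$$
Iterating $J$ times gives $\Delta_k=O(N^{-J}+\eta)=O(\eta)$ for $J^2+J<k\le\Lambda N$.

So the second differences of $\log q_k$ are $O(\eta)$ in this range. Summing twice, $\log q_k$ differs from its affine interpolant at $k=N$ and $k=2N$ by $O(N^2\eta)=O(M^{-\gamma'})$. ∎

### Proof of Proposition 3.1

Fix $\gamma'\in(p,\gamma)$ and let $M\to\infty$ along the sequence in Lemma A.1(ii). Write $a=a(M)$, so that $M^{-\gamma'}=o(a)$. Estimates are uniform for $t$ in compact subsets of $(0,1)$ unless $t$ is fixed.

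*Step 1: following fixed levels as the block grows.* Choose $x_1,x_2$ with $F_{M,1}(x_1)=e^{-(1-t)}$ and $F_{M,2}(x_2)=e^{-t}$. Apply Lemma A.1 to the three sets
$$
(-\infty,x_1]\times\mathbb R,\qquad \mathbb R\times(-\infty,x_2],\qquad (-\infty,x_1]\times(-\infty,x_2].
$$
Each has $q(M)\ge1/3$ for large $M$, because $L_M(z_t)\to A_\infty(t)\le1$. Call the three intercepts $g_1,g_2,G$, and let $g=(g_1,g_2)$. All three are $O(M^{-p_1})$. For each large $M$, the intercepts $g_j$ are continuous in $t$, since
$$
|F_{2M,j}(x)-F_{2M,j}(x')|\le2|F_{M,j}(x)-F_{M,j}(x')| .
$$
By Sklar's theorem, $L_{sM}$ maps the two marginal values of $\lambda(sM)$ to the joint one. Thus, for $s$ as in the lemma,
$$
L_{sM}\big(sz_t+(1-s)g+o(a)\big)=sL_M(z_t)+(1-s)G+o(a).
$$
Now use (1.1), the Lipschitz continuity of $L$, the continuity of $T$, and the locally uniform convergence $a(sM)/a\to s^{-p}$. We obtain
$$
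L\big(sz_t+(1-s)g\big)+a\,s^{-p}T(sz_t)=sL_M(z_t)+(1-s)G+o(a).\tag{A.1}
$$

*Step 2: $T$ is a blow-up of $A_\infty$.* Put
$$
\delta_M(t)=g_2-t(g_1+g_2),\qquad \sigma=s+(1-s)(g_1+g_2),\qquad v=\frac{1-s}{\sigma}.
$$
The first term of (A.1) equals $\sigma A_\infty(t+\delta_M(t)v)$. Moreover, $\sigma=s+o(1)$ and $s/\sigma=1-(g_1+g_2)v$. Define, for $v>-1$,
$$
\varphi_t(v)=(1+v)^{p+1}\,T\big(z_t/(1+v)\big).
$$
This function is jointly continuous in $(t,v)$. Dividing (A.1) by $\sigma$ gives
$$
\frac{A_\infty\big(t+\delta_M(t)v\big)-l_{M,t}(v)}{a}=-\varphi_t(v)+o(1),\tag{A.2}
$$
where $l_{M,t}(v)=L_M(z_t)\{1-(g_1+g_2)v\}+Gv$ is affine.

So far, (A.2) holds on a grid of mesh $o(1)$ whose endpoints tend to $1/\Lambda-1$ and $\Lambda-1$. Its left side is convex in $v$ and bounded on the grid. It therefore has uniformly bounded slopes on compact subintervals of $(1/\Lambda-1,\Lambda-1)$. As $\Lambda$ is arbitrary, (A.2) holds locally uniformly in $v\in(-1,\infty)$. In particular, $\varphi_t$ is concave.

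*Step 3: the blow-up is quadratic.* Fix $t_0$, and suppose that $\varphi_{t_0}$ is not affine. Then some second difference of $\varphi_t$ is bounded away from zero for $t$ in a compact interval $U$ around $t_0$. By (A.2), $\delta_M$ has no zero on $U$ for large $M$. Being continuous, it has constant sign there.

Fix $\omega>0$, and set
$$
k_M(t)=\frac{\delta_M\big(t+\omega\delta_M(t)\big)}{\delta_M(t)} .
$$
We claim that there are $t_M\to t_0$ with $k_M(t_M)\to1$.

Let $\varepsilon\in(0,1)$ be such that $U_\varepsilon=[t_0-\varepsilon,t_0+\varepsilon]$ lies in the interior of $U$. Suppose that $M$ is large and $|k_M-1|\ge\varepsilon$ on $U_\varepsilon$. By continuity, either $k_M\ge1+\varepsilon$ throughout $U_\varepsilon$, or $0<k_M\le1-\varepsilon$ throughout $U_\varepsilon$.

Define $\tau_0=t_0$ and $\tau_{i+1}=\tau_i+\omega\delta_M(\tau_i)$. While these points remain in $U_\varepsilon$, the numbers $|\delta_M(\tau_i)|$ grow or decay at least geometrically. Therefore
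$$
|\tau_{i+1}-t_0|\le\omega(1+1/\varepsilon)\sup_U|\delta_M|<\varepsilon .
$$
By induction, the points never leave $U_\varepsilon$. So $|\delta_M(\tau_i)|$ tends to $\infty$ or to $0$ as $i\to\infty$. Both are impossible for a continuous function without zeros on a compact interval. Letting $\varepsilon\downarrow0$ slowly proves the claim.

Put $t_M'=t_M+\omega\delta_M(t_M)$. For every $v$,
$$
t_M'+\delta_M(t_M')\,v=t_M+\delta_M(t_M)\{\omega+k_M(t_M)v\}.
$$
Evaluate $A_\infty$ at this point using (A.2), once at $t'_M$ and once at $t_M$. It follows that $\varphi_{t_0}(v+\omega)-\varphi_{t_0}(v)$ is a pointwise limit of affine functions of $v$, and hence is affine.

This holds for every $\omega>0$. Thus the second distributional derivative of $\varphi_{t_0}$ is translation invariant, and so it is constant. In all cases, therefore,
$$
\varphi_t(v)=b_0(t)+b_1(t)(1+v)+b_2(t)(1+v)^2 .
$$
The coefficients are continuous because $\varphi$ is, and $b_2\le0$ by concavity. Setting $1+v=1/s$ gives (3.3).

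*Step 4: vanishing coefficients.* If $p<p_2$, then $\delta_M^2=O(M^{-p_2})=o(a)$. The convex function $A_\infty$ has a second-order Taylor expansion at almost every $t$. At such a $t$, the function $v\mapsto A_\infty(t+\delta_M(t)v)$ is affine up to $o(a)$. By (A.2), $\varphi_t$ is affine, so $b_2(t)=0$. Continuity extends this to all $t$.

If $p<p_1$, then $g$ and $G$ are $o(a)$. Since $L_M(z_t)=L(z_t)+aT(z_t)+o(a)$, (A.1) gives $s^{-p}T(sz_t)=sT(z_t)$ in the limit. Hence $b_1=0$. Finally, (3.5) follows by inserting (3.3) in (3.1). ∎

### Proof of Proposition 3.2(i)

We begin with a reduction that serves both parts. Let $T$ be continuous and of polynomial growth. To verify Assumption 3.1 with $a(m)=m^{-p}$, it suffices to find $\varepsilon>0$ such that
$$
L_m(x)=L(x)+m^{-p}T(x)+O(m^{-p-\varepsilon})\quad\text{uniformly on }[0,(p+1)\log m]^2.\tag{A.3}
$$
On this square we exponentiate. Outside it, $e^{-L_m}$ and $e^{-L}$ are at most $m^{-p-1}$, and $Te^{-L}$ tends to zero uniformly.

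Write $\lambda_m(y)=-\log\mathbb P(Y_{i,j}\ge y_j\text{ for }1\le i\le m,\ j=1,2)$. Then
$$
L_m(x)=\lambda_m(y)\qquad\text{for}\qquad x=\big(\lambda_m(y_1,0),\lambda_m(0,y_2)\big).\tag{A.4}
$$
Now consider the process of Section 5.2, with $T=T_0+T_1+T_2$.

*Step 1: the densities are nonnegative.* On $W$,
$$
h=\partial_1(g_1r)+\partial_2(g_2r)-\partial_1\partial_2T_1 .
$$
Each term is supported in a closed cone on which $u_1\asymp u_2$. By homogeneity, the marginal densities of $|h|$ at $u$ are at most
$$
C_0\theta\big\{\max(\beta_1,\beta_2)u^{p/2-1}+\beta u^{p-1}\big\}+C_1|b_1|u^{p-1}.
$$
Here $C_0$ depends only on $p,\chi,\nu$, and $C_1$ only on $p,\chi_0$. Require $C_0\theta\le p/4$. If $p\geq p_1$, take $\beta\ge2C_1|b_1|/p$. The bound is then at most $g_j'(u)$, so $0\le e_j\le g_j'$.

The density $\partial_1\partial_2T_0$ is $O(|u|^{p-1})$, and $\chi_u$ is bounded below on its support. So we can choose $u_0$ such that $r/2\le r_0\le3r/2$.

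By (3.4), every exponent that actually appears in $g_j$ or $T_1$ is at least $p_1$. Also, $|\nabla r(u)|\le C|u|^{-2}\chi_u^{\nu-1}$. Hence
$$
|h(u)|\le C|u|^{p_1-2}\chi_u^{\nu-1},\qquad e_j(u)\le Cu^{p_1-1}.\tag{A.5}
$$
Since $p_1+1/(\gamma+1)=1$, a sufficiently large $K$ gives $|h|/D\le r/2$ and $e_j/D\le1/4$. The marginals of $r_0$ are at most $3/4$, so all five densities are nonnegative. The resulting series is stationary and has continuous margins.

*Step 2: mixing.* Let $k\ge2$. For a pair, $D(u)\ge k$ forces $|u|\le\{2K/(k\chi_u)\}^{\gamma+1}$. For a scalar, it forces $u\le(2K/k)^{\gamma+1}$. Integrating (A.5) in polar coordinates gives
$$
\int_{D\ge k}|h|+\sum_{j=1}^2\int_{D\ge k}e_j\le Ck^{-\gamma}\Big(1+\int_{\chi>0}\chi(\tau)^{\nu-1-\gamma}d\tau\Big)=O(k^{-\gamma}).\tag{A.6}
$$
A cluster with delay $D$ can meet both $(-\infty,0]$ and $[k,\infty)$ only if $D\ge k$, and then for at most $D$ starting times. So (A.6) bounds the expected number of such clusters. Deleting them makes the two half-lines independent. Thus $\alpha(k)=O(k^{-\gamma})$.

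*Step 3: the law of the maxima.* The number $\lambda_m(y)$ is the expected number of clusters that have a point at a time in $[1,m]$, in some coordinate $j$, with height below $y_j$.

Consider a cluster with at least one such height. An ordinary cluster is counted for $m$ starting times. A repeated cluster is counted for $\min(D,m)$ additional starting times. A delayed pair is counted for these additional times exactly when $u_1<y_1$ and $u_2<y_2$. By (A.6), replacing $\min(D,m)$ by $D$ changes the total by $O(m^{-\gamma})$.

For $y\in[0,u_0]^2$, the first $m$ starting times contribute
$$
m\Big\{|y|-\int_{[0,y]}r_0\Big\}=m\{L(y)+T_0(y)\}.
$$
The additional ones contribute
$$
\int_{\{u_1<y_1\}\cup\{u_2<y_2\}}h^++\int_{[0,y]}h^-+\sum_{j=1}^2\int_0^{y_j}e_j=g_1(y_1)+g_2(y_2)-H(y).
$$
Here we used that $T_0$ and $H$ are continuous and vanish on the axes. Since $g_1+g_2-H=\nabla L\cdot g+T_1$,
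$$
\lambda_m(y)=mL(y)+mT_0(y)+\nabla L(y)\cdot g(y)+T_1(y)+O(m^{-\gamma}).\tag{A.7}
$$

*Step 4: the copula.* Put $x'=my\neq0$ and $g=g(y)$. By (A.7), the point $x$ in (A.4) equals $x'+g+O(m^{-\gamma})$. By the intermediate value theorem, every nonzero $x$ in the square of (A.3) arises from some $x'=O(\log m)$. Since $\nabla L(y)=\nabla L(x')$, we have
$$
L_m(x)-L(x)=m^{-p}(T_0+T_1)(x')-Q+O(m^{-\gamma}),
$$
where $Q=L(x'+g)-L(x')-\nabla L(x')\cdot g$. As $g\ge0$, all points of the segment from $x'$ to $x'+g$ have norm at least $|x'|$. There are three cases.

- If $p<p_1$, then $g=0$ and $Q=0$.
- If $p_1\le p<p_2$, then $Q=O(|g|^2/|x'|)=O(m^{-2p}|x'|^{2p-1})$, and $2p>1$.
- If $p\ge p_2$, then $p>1$ and $|g|=O\{(|x'|/m)^{p/2}\}$. The bounds on the second and third derivatives of $L$ give, for any $\epsilon\in(0,1)$,
$$
\big|Q-\tfrac12g^\top\nabla^2L(x')g\big|\le C\frac{|g|^2}{|x'|}\min\Big(1,\frac{|g|}{|x'|}\Big)\le Cm^{-p-\epsilon p/2}|x'|^{p-1+\epsilon(p/2-1)} .
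$$
The last exponent is positive for small $\epsilon$. By (5.1),
$$
\tfrac12g^\top\nabla^2L(x')g=-m^{-p}T_2(x')+O(m^{-3p/2}|x'|^{3p/2-1}).
$$

Recall that $p<\gamma$. In each case, therefore, $L_m(x)-L(x)=m^{-p}T(x')+O(m^{-p-\varepsilon})$ for some $\varepsilon>0$.

Every nonzero $T_k$ is smooth off the origin and homogeneous of positive degree. So $T$ is Hölder continuous on the relevant range, with a fixed exponent and a constant bounded by a power of $\log m$. Since $x-x'$ is bounded by a negative power of $m$, we may replace $T(x')$ by $T(x)$ after decreasing $\varepsilon$. This proves (A.3), and $T_k(z_t)=b_k$ by construction. ∎

### Proof of Proposition 3.2(ii)

Given $S$, the function $T(x)=-e^{L(x)}S(e^{-x_1},e^{-x_2})$ belongs to $C_c^\infty((0,\infty)^2)$. Consider the process of Section 5.3. It is stationary and has continuous margins.

*Step 1: bounds on the modulation.* There is a constant $\Lambda$ such that $\psi_k$ is supported in $[1/(\Lambda k),\Lambda/k]^2$. For $k\geq2$,
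$$
\partial_1\partial_2f_k(y)=4k^{2-p}(\partial_1\partial_2T)(2ky).
$$
The right side has second derivative $O(k^{-p})$ in $k$, uniformly in $y$. Hence $|\psi_k|\le Ck^{-p}$. Compact support of $T$ also gives $\int_0^\infty\psi_k(u,v)\,du=0$.

A point $(i-k,u)$ contributes to $\xi(i,v)$ only if $1/(\Lambda v)\le k\le\Lambda/v$ and $u\le\Lambda^2v$. Therefore
$$
|\xi(i,v)|\le Cv^pN(i,v),\tag{A.8}
$$
where $N(i,v)$ counts the points of $\Pi_1$ in a set of measure at most $\Lambda^3$.

*Step 2: mixing.* Take an independent unit-rate Poisson process on $\mathbb Z\times(0,\infty)\times(0,2)$. Realize $\Pi_2$ by keeping those of its points $(i,v,\zeta)$ that satisfy $\zeta\le1+\bar\xi(i,v)$.

Replace the part of $\Pi_1$ at times $\le0$ by an independent copy. At times $\ge k\ge1$, the modified series has the original law and is independent of the original series at times $\le0$. The value $\xi(i,v)$ can change only if $v\le\Lambda/i$. By (A.8), the expected number of points of $\Pi_2$ that change at times $\ge k$ is at most
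$$
C\sum_{i\ge k}\int_0^{\Lambda/i}v^p\,dv=O(k^{-p}).
$$
Thus $\alpha(k)=O(k^{-p})=O(k^{-\gamma})$.

*Step 3: the law of the maxima.* Let $m|y|=O(\log m)$, and let $\tilde O$ denote a bound up to a power of $\log m$. Define $\lambda_m'$ from $Y'$ as $\lambda_m$ was defined from $Y$. Let $\mathbb E'$ be expectation conditional on $\Pi_1$ having no point in $\{1,\dots,m\}\times(0,y_1)$. Under this conditioning, $\Pi_1$ is Poisson on the complement of that set. We have
$$
\lambda_m'(y)=m|y|-\log\mathbb E'e^{-\Xi},\qquad \Xi=\sum_{i=1}^m\int_0^{y_2}\bar\xi(i,v)\,dv .
$$
By (A.8), $|\Xi|$ is at most $Cmy_2^{1+p}=\tilde O(m^{-p})$ times an average of Poisson variables with means at most $\Lambda^3$. Jensen's inequality for the function $x^2e^x$ on $[0,\infty)$ gives
$$
\mathbb E'|e^{-\Xi}-1+\Xi|\le\mathbb E'\big[\Xi^2e^{|\Xi|}\big]=\tilde O(m^{-2p}).
$$
Since $|\xi-\bar\xi|\le\xi^2$, replacing $\bar\xi$ by $\xi$ changes $\mathbb E'\Xi$ by $\tilde O(m^{-2p})$.

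Because $\int_0^\infty\psi_k(u,v)\,du=0$, only the deleted set contributes to the mean of $\xi$. Therefore
$$
\begin{aligned}
\sum_{i=1}^m\int_0^{y_2}\mathbb E'\xi(i,v)\,dv&=-\sum_{k=1}^{m-1}(m-k)\int_{[0,y]}\psi_k\\
&=\sum_{k=1}^{m-1}(m-k)(f_{k+1}-2f_k+f_{k-1})(y)=f_m(y).
\end{aligned}
$$
Hence $\lambda'_m(y)=m|y|+f_m(y)+\tilde O(m^{-2p})$, and
$$
\lambda_m(y)=\lambda_m'(y/2)+m\{|y|/2-R(y)\}=L(my)+m^{-p}T(my)+\tilde O(m^{-2p}).
$$
Since $T$ vanishes on the axes, the point $x$ in (A.4) equals $my+\tilde O(m^{-2p})$. Both $L$ and $T$ are Lipschitz, so (A.3) follows. ∎

### Proof of Proposition 4.1

Let $w_i=w(c_i)$. These numbers are distinct and positive. If $p<\gamma$, then by (3.5) a scheme is bias-free whenever
$$
\sum_i\omega_i=1,\qquad\sum_i\omega_iw_i^{k-p}=0\quad(0\le k<d).\tag{A.9}
$$
At $A^*$ these equations are also necessary, because Proposition 3.2(i) realizes each of the $d$ terms alone.

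(i) The exponents $0,-p,\dots,d-1-p$ are distinct. By Rolle's theorem and induction, a nontrivial combination of $d+1$ distinct real powers has at most $d$ positive zeros. So the system (A.9) is nonsingular for $N=d+1$. For $N\le d$, its homogeneous equations form a Vandermonde system in the unknowns $\omega_iw_i^{-p}$. They force all $\omega_i=0$, which contradicts the first equation.

(ii) If $p=1$, then $d=2$. If $p=2<\gamma$, then $d=3$. In both cases the equation with $k=p$ contradicts $\sum_i\omega_i=1$.

If $p\ge\gamma$, let $S$ range over $C_c^\infty((0,1)^2)$. Then $s\mapsto T(sz_t)$ ranges over $C_c^\infty(0,\infty)$. The functions $e^{-w_is}$ are linearly independent, so the linear map $S\mapsto(B_t(c_i))_{i\le N}$ is onto $\mathbb R^N$. Its kernel is nontrivial, so every vector has a non-null preimage. Proposition 3.2(ii) realizes that preimage. The vector $(1,\dots,1)$ shows that no scheme is bias-free.

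(iii) Let $\Phi'$ be the derivative, a continuous linear functional on $C([0,1]^2)$. For $\varepsilon\in[0,1]$, the function $L+\varepsilon R$ defines an extreme-value copula whose Pickands function at $t$ is $A^*(t)+\varepsilon R(z_t)$. In the uniform norm, this path of copulas has derivative
$$
S_0(e^{-x_1},e^{-x_2})=-R(x)e^{-L(x)}
$$
at $\varepsilon=0$. Hence $\Phi'(S_0)=R(z_t)>0$.

The function $S_0$ is continuous and vanishes on the boundary of $[0,1]^2$. It is therefore a uniform limit of functions in $C_c^\infty((0,1)^2)$, and one of these, say $S$, has $\Phi'(S)\ne0$. For the series that realizes $S$, the limit in (iii) equals $\Phi'(S)$. ∎
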